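# Rank-Preserving Statistics for Spectral Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods infer a weighted automaton from a Hankel matrix of counts. One may count strings, prefixes, factors, or the smoothed prefixes and factors of Denis, Gybels and Habrard, because in each case the expected counts form a series with the same rank as the target. We ask what else can be counted. Over any alphabet of at least two letters, we prove that a statistic which preserves the rank of rational stochastic languages must, up to reversal, assign to the pattern $\gamma_1\cdots\gamma_n$ a product of series $f\varphi_{\gamma_1}\cdots\varphi_{\gamma_n}g$. Conversely, a nondegenerate product never raises the rank and generically preserves it. We then determine all such statistics that count contiguous occurrences. It follows that exponential smoothing is the only way to reweight factor counts by length, and that the arcsine law is the only symmetric way to average them over positions. Finally, we exhibit a target on which all the contiguous ones are exponentially worse conditioned than a simple non-contiguous one.

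## 1. Introduction

Hidden Markov models and probabilistic automata define distributions over strings whose Hankel matrix has finite rank. The spectral methods of Hsu et al. (2009) and Bailly et al. (2009) estimate this matrix from a sample and extract an automaton from its leading singular vectors.

The frequencies of whole strings make poor use of a sample. The target $p$ is therefore often replaced by the expected number of occurrences of a string as a prefix or as a factor (Luque et al., 2012; Balle et al., 2014). To obtain dimension-free concentration bounds, Denis et al. (2014, 2016) introduced the smoothed versions

$$\overline p_\eta(u)=\sum_t\eta^{|t|}p(ut),\qquad \widehat p_\eta(u)=\sum_{s,t}\eta^{|st|}p(sut).$$

These substitutes for $p$ share three properties. They can be estimated by sample means, they have the rank of $p$, and they determine $p$. The existence of two continuous families of them raises a question: *what are all the statistics with these properties?*

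Our first result answers it. Let $\theta_u(w)$ be the amount that an observed string $w$ contributes to a pattern $u$. We assume only that it is bounded by a polynomial in $|w|$. If $\theta$ preserves the rank then, after possibly reversing all patterns,

$$\theta_{\gamma_1\cdots\gamma_n}(w)=\sum_{w=s\,w_1\cdots w_n\,t}f(s)\,\varphi_{\gamma_1}(w_1)\cdots\varphi_{\gamma_n}(w_n)\,g(t)$$

for some functions $f,g,\varphi_\gamma$. The same holds if $\theta$ never raises the rank and distinguishes targets up to scale. Theorem 1 states this as an equivalence.

Our second result concerns statistics for which $\theta_u(w)=0$ unless $u$ occurs in $w$. Here the only freedom is to weight the letters and, independently, the left and right contexts (Theorem 2). This characterizes the family $\widehat p_\eta$ and rules out the relative frequency of a factor. It also singles out a statistic, based on the arcsine law, that has bounded counts and gives every string the same total weight.

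The sufficiency of the product form is essentially a classical closure property of rational series (Berstel and Reutenauer, 2011). Gapped and wildcard counts are familiar from string kernels (Lodhi et al., 2002; Leslie and Kuang, 2004), and linear combinations of Hankel rows and columns from observable operator models (Thon and Jaeger, 2015). To our knowledge, necessity has not been studied.

The closest classifications are linear preserver theorems. Marcus and Moyls (1959) treat full matrix spaces, and we use their theorem. Ahmed et al. (2026) determine the rank-one preservers of finite Toeplitz and Hankel matrices, which correspond to a one-letter alphabet. With two letters, no test on targets of bounded rank can force the product form (see the end of Section 3). We therefore evaluate a statistic on tuples of matrices of every size, as in free function theory (Kaliuzhnyi-Verbovetskyi and Vinnikov, 2014). The main step is a monodromy argument showing that a generic automaton is sent to an irreducible one.

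Section 2 fixes the notation. Section 3 proves the classification, and Section 4 specializes it to contiguous statistics. Section 5 compares the conditioning of the resulting matrices, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Series and Linear Representations

Throughout, $\Sigma$ and $\Gamma$ are finite alphabets, $|\Sigma|\ge2$, and $\epsilon$ is the empty string. A *series* is a real or complex function on strings. Series are multiplied by

$$(fg)(w)=\sum_{w=st}f(s)g(t).$$

A string or a set of strings is identified with its indicator series, and $1$ stands for $\epsilon$. This ring has no zero divisors, and $f$ is invertible if and only if $f(\epsilon)\ne0$.

A tuple $M=(M_x)_{x\in\Sigma}$ of $d\times d$ matrices extends to a morphism $w\mapsto M_w$. If $r(w)=I^TM_wT$ for all $w$, then $\langle I,M,T\rangle$ is a *linear representation* of $r$. The *rank* of $r$ is the rank of its Hankel matrix $(r(uv))_{u,v}$, and $r$ is *rational* if this rank is finite.

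A *rational stochastic language* $p$ is a rational series that is a probability distribution. The sequence $p(\Sigma^n)$ satisfies a linear recurrence and tends to zero, so it decays exponentially.

Write $\|M\|=\max_x\|M_x\|$, with the spectral norm unless another operator norm is specified. Put

$$|f|_\tau=\sum_w|f(w)|\tau^{|w|},\qquad f[M]=\sum_wf(w)M_w .$$

We call $f$ *analytic* if $|f|_\tau<\infty$ for some $\tau>0$. Products and inverses of analytic series are analytic. If $\|M\|\le\tau$ in some operator norm, then $f\mapsto f[M]$ is multiplicative on the series with $|f|_\tau<\infty$.

An analytic series that vanishes at all small tuples of every size $d\ge2$ is zero. To see this, take the space with basis $(e_v)_{|v|\le n}$. Let $M_xe_v=te_{xv}$ if $|v|<n$, and $M_xe_v=0$ otherwise. Then $f[M]e_\epsilon=\sum_{|w|\le n}f(w)t^{|w|}e_w$.

### 2.2. Classical Facts

A complex morphism is *irreducible* if its matrices have no common nonzero proper invariant subspace. We use the following results.

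**(F1)** (Berstel and Reutenauer, 2011, Ch. 2.) The rank of $r$ is the least dimension of a linear representation. Let $\mathcal A$ be the span of the $M_w$. A representation of dimension $d$ is minimal if and only if $I^T\mathcal A$ and $\mathcal AT$ have dimension $d$. In that case, let $K_w=(r(u_iwv_j))_{i,j\le d}$ for any strings such that $K_\epsilon$ is invertible. Then $K_wK_\epsilon^{-1}=PM_wP^{-1}$, where $P$ has rows $I^TM_{u_i}$.

**(F2)** (Dedekind.) Distinct morphisms from a monoid to $(\mathbb C,\times)$ are linearly independent. The series of rank one are the nonzero multiples of such morphisms.

**(F3)** (Burnside's theorem and the theory of characters; Lam, 2001, §7.) A morphism $\pi$ into $\mathbb C^{d\times d}$ is irreducible if and only if the $\pi_u$ span $\mathbb C^{d\times d}$. If $\pi$ is irreducible and $\operatorname{tr}\pi'_u=\operatorname{tr}\pi_u$ for all $u$, then $\pi'$ is conjugate to $\pi$. Since $|\Sigma|\ge2$, irreducible tuples form a dense open set.

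**(F4)** (Marcus and Moyls, 1959.) A linear map of $\mathbb C^{d\times d}$ into itself that sends every matrix of rank one to a matrix of rank one has the form $X\mapsto AXB$ or $X\mapsto AX^TB$, with $A,B$ invertible.

**(F5)** (See Gunning and Rossi, 1965.) On a connected complex manifold, a holomorphic function that is not identically zero is nonzero on a connected dense open set. On a connected open subset of $\mathbb C^n$, a holomorphic function that vanishes on a nonempty open set of real points is identically zero.

### 2.3. Statistics and Their Hankel Matrices

A *statistic* is a family $\theta=(\theta_u)_{u\in\Gamma^*}$ of real series over $\Sigma$ such that $|\theta_u(w)|$ is bounded by a polynomial in $|w|$. The polynomial may depend on $u$. The image of a series $r$ is

$$r^\theta(u)=\sum_wr(w)\theta_u(w).$$

It is defined for every rational stochastic language.

Given $U,V\subseteq\Gamma^*$, let $H_w=(\theta_{uv}(w))_{u\in U,v\in V}$. For a sample $S$ of $N$ independent strings drawn from $p$, let $H_S=\frac1N\sum_{w\in S}H_w$. Its mean $H$ is the $U\times V$ block of the Hankel matrix of $p^\theta$.

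The *mirror* of $\theta$ is obtained by reversing each index $u$. This does not change the rank of any $r^\theta$.

**Definition.** A statistic is a *product statistic* if there are real series $f,g,(\varphi_\gamma)_{\gamma\in\Gamma}$, with $f(\epsilon)g(\epsilon)\ne0$, such that

$$\theta_u=f\varphi_ug\quad\text{for all }u,\qquad\text{where }\varphi_{\gamma_1\cdots\gamma_n}=\varphi_{\gamma_1}\cdots\varphi_{\gamma_n}.$$

It is *nondegenerate* if the matrix $J=(\varphi_\gamma(x))_{\gamma\in\Gamma,x\in\Sigma}$ has rank $|\Sigma|$.

In the following examples, $\Gamma=\Sigma$ and $J$ is the identity.

| What is counted | $f$ | $\varphi_x$ | $g$ |
|---|---|---|---|
| strings ($p$) | $1$ | $x$ | $1$ |
| prefixes ($\overline p_\eta$) | $1$ | $x$ | $(1-\eta\Sigma)^{-1}$ |
| factors ($\widehat p_\eta$) | $(1-\eta\Sigma)^{-1}$ | $x$ | $(1-\eta\Sigma)^{-1}$ |
| scattered subsequences | $1$ | $\Sigma^*x$ | $\Sigma^*$ |

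We write $h=\theta_\epsilon$ from now on. Replacing $(f,\varphi_\gamma,g)$ by $(1,f\varphi_\gamma f^{-1},fg)$ changes neither $\theta$ nor $J$. Every product statistic therefore has the *normal form*

$$\theta_u=\varphi_uh,\qquad\varphi_\gamma=\theta_\gamma h^{-1},$$

in which all the series are analytic. A statistic with $h(\epsilon)\ne0$ is a product statistic if and only if

$$\theta_{uv}=\theta_uh^{-1}\theta_v\quad\text{for all }u,v.\tag{1}$$

Its mirror is a product statistic if and only if

$$\theta_{uv}=\theta_vh^{-1}\theta_u\quad\text{for all }u,v.\tag{2}$$

## 3. Classification of Rank-Preserving Statistics

It will be enough to test a statistic on rapidly decaying targets. For $0<\rho\le1/|\Sigma|$, let $\mathcal R_\rho$ be the space of complex rational series with $r(w)=O(\rho'^{|w|})$ for some $0<\rho'<\rho$. Let $\mathcal P_\rho$ be the set of stochastic languages in $\mathcal R_\rho$. We consider two conditions on $\theta$.

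- **(A$_\rho$)** $\operatorname{rank}p^\theta=\operatorname{rank}p$ for every $p\in\mathcal P_\rho$.
- **(B$_\rho$)** $\operatorname{rank}p^\theta\le\operatorname{rank}p$ for every $p\in\mathcal P_\rho$. Moreover, if $p,q\in\mathcal P_\rho$ and $p^\theta$ is a positive multiple of $q^\theta$, then $p=q$.

A statistic that preserves the rank of all rational stochastic languages satisfies (A$_\rho$) for every $\rho$. Section 3.1 shows that the product form is sufficient, and Sections 3.2 to 3.4 show that it is necessary.

### 3.1. Product Statistics Preserve the Rank

For a stochastic language $p$ and $0<t\le1$, let $p_t$ be the stochastic language proportional to $t^{|w|}p(w)$. It has the same rank as $p$.

**Proposition 1.** *Let $\theta$ be a nondegenerate product statistic.*

1. *For some $\rho$, $\operatorname{rank}r^\theta=\operatorname{rank}r$ for all $r\in\mathcal R_\rho$.*
2. *For every rational stochastic language $p$, $\operatorname{rank}p^\theta\le\operatorname{rank}p$. Moreover, $\operatorname{rank}(p_t)^\theta=\operatorname{rank}p$ for all but finitely many $t\in(0,1]$.*

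*Proof.* 1. Use the normal form. Since $J$ has a left inverse, there are linear combinations of $1$ and the $\varphi_\gamma$ of the form $x+R_x$, for $x\in\Sigma$, where $R_x$ is supported on lengths at least 2. Choose $\tau\le1/|\Sigma|$ so small that $h$, $h^{-1}$ and the $\varphi_\gamma$ have finite norm $|\cdot|_\tau$, and that

$$\sum_w|w|\,|R_x(w)|\,\tau^{|w|-1}\le\tfrac12\quad\text{for all }x.$$

Then $Z\mapsto R[Z]=(R_x[Z])_x$ is $\frac12$-Lipschitz on the ball $\|Z\|\le\tau$, in any operator norm, and $R[0]=0$.

Let $\rho=\tau/3$, and let $\langle I,M,T\rangle$ be a minimal representation of a nonzero $r\in\mathcal R_\rho$. By (F1), $\|M_w\|=O(\rho^{|w|})$. In the operator norm associated with $y\mapsto\sup_w\rho^{-|w|}\|M_wy\|_2$, we thus have $\|M\|\le\rho$.

The tuple $Y=M+R[M]$ has norm at most $\tau/2$. Hence $Z\mapsto Y-R[Z]$ is a contraction of the ball $\|Z\|\le\tau$, with fixed point $M$. Its iterates starting from $0$ have all their components in the unital algebra generated by the $\varphi_\gamma[M]$. This algebra is finite-dimensional, hence closed, so it contains the $M_x$. It therefore equals the span $\mathcal A$ of the $M_w$.

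Now $\langle I,(\varphi_\gamma[M])_\gamma,h[M]T\rangle$ represents $r^\theta$, and $h[M]$ is invertible in $\mathcal A$. By (F1), this representation is minimal.

2. Let $d=\operatorname{rank}p$ and $r_t(w)=t^{|w|}p(w)$. The minors of the Hankel matrix of $(r_t)^\theta$ are holomorphic in $t$ on a disc of radius greater than 1. For $0<|t|<\rho$, part 1 shows that this matrix has rank $d$. So all its minors of order $d+1$ vanish identically. Some minor of order $d$ does not, and that minor has finitely many zeros in $[0,1]$. ∎

Exceptional targets can occur. For a fixed letter $x$, the statistic $\theta_u=u(1-2x)$ annihilates the one-state languages in which $M_x=1/2$.

### 3.2. From Stochastic Languages to Complex Representations

In this section and the next, $\theta$ satisfies (A$_\rho$) or (B$_\rho$). Let $\mathcal B_d$ be the convex open set of tuples of complex $d\times d$ matrices with $\|M\|<\rho$. Each $\theta_u[M]$ is holomorphic on $\mathcal B_d$. For $z=(I,M,T)\in\mathbb C^d\times\mathcal B_d\times\mathbb C^d$, the image of the series represented by $z$ is

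$$s_z(u)=I^T\theta_u[M]T.$$

**Lemma 1.** *The series $s_z$ has rank at most $d$. The map $r\mapsto r^\theta$ is injective on $\mathcal R_\rho$.*

*Proof.* If all the entries of $z$ are positive, then $z$ represents a positive multiple of an element of $\mathcal P_\rho$ of rank at most $d$. So the minors of order $d+1$ of the Hankel matrix of $s_z$ vanish on a nonempty open set of real points. By (F5) they vanish everywhere.

Suppose that $r\in\mathcal R_\rho$ is nonzero and $r^\theta=0$. Taking the real or imaginary part, we may assume that $r$ is real. Let $|r(w)|\le C\rho'^{|w|}$ with $\rho'<\rho$. Choose $a\in(\rho',\rho)$ such that $q(w)=a^{|w|}$ is not proportional to $r$. The three series $q$ and $q\pm r/(2C)$ are positive and pairwise non-proportional, and they have the same image. After normalization, this contradicts (B$_\rho$). Under (A$_\rho$), all three have rank one. They are linearly dependent, which contradicts (F2). ∎

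**Lemma 2.** *For every $a\in\mathcal B_1$, we have $h[a]\ne0$ and $\theta_u[a]=h[a]\phi_u(a)$, where $u\mapsto\phi_u(a)$ is a morphism that depends holomorphically on $a$. In particular $h(\epsilon)\ne0$. For some letter $c\in\Gamma$, the function $\phi_c$ is not constant.*

*Proof.* The series $u\mapsto\theta_u[a]$ is the image of $w\mapsto a_w$. By Lemma 1 it has rank exactly one. This gives the first claim, with $\phi_u(a)=\theta_u[a]/h[a]$. Taking $a=0$ gives $h(\epsilon)\ne0$. If all the $\phi_\gamma$ were constant, two linearly independent series would have proportional images, contrary to Lemma 1. ∎

### 3.3. The Image of a Generic Representation

Fix this letter $c$ and a size $d\ge2$. Define

$$K_u(z)=\big(s_z(c^iuc^j)\big)_{0\le i,j<d},\qquad\mathcal O=\{z:\det K_\epsilon(z)\ne0\}.$$

For $z\in\mathcal O$, the series $s_z$ has rank exactly $d$. By (F1),

$$\pi_u(z)=K_u(z)K_\epsilon(z)^{-1}$$

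is the morphism of a minimal representation of $s_z$. It is holomorphic in $z$. Let $\mathcal O'\subseteq\mathcal O$ be the set where $\pi_c(z)$ has $d$ distinct eigenvalues.

Diagonal representations provide points of $\mathcal O'$. Let

$$\mathcal D=\{\mathbf a=(a_1,\dots,a_d)\in\mathcal B_1^d:\ \phi_c(a_1),\dots,\phi_c(a_d)\text{ are distinct}\}.$$

By (F5), $\mathcal D$ is nonempty and connected. For $\mathbf a\in\mathcal D$, put $z(\mathbf a)=(\mathbf 1,\operatorname{diag}(a_1,\dots,a_d),\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Let $W$ be the invertible Vandermonde matrix $(\phi_c(a_k)^i)_{i,k}$. Lemma 2 gives

$$K_u(z(\mathbf a))=W\operatorname{diag}\big(h[a_k]\phi_u(a_k)\big)_kW^T.$$

Hence $z(\mathbf a)\in\mathcal O'$, and the eigenvalues of $\pi_c(z(\mathbf a))$ are the $\phi_c(a_k)$. Applying (F5) to the determinant and then to the discriminant shows that $\mathcal O$ and $\mathcal O'$ are connected, dense and open.

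For fixed $M$, let $\mathcal O_M$ and $\mathcal O'_M$ be the corresponding sets of pairs $(I,T)$. Each is either empty or connected, dense and open in $\mathbb C^{2d}$.

**Lemma 3.** *For fixed $M$ and $u$, the number $\operatorname{tr}\pi_u(I,M,T)$ does not depend on $(I,T)\in\mathcal O_M$.*

*Proof.* Choose linear representations of the $d^2$ series $s_{(e_i,M,e_j)}$. Let $Q(X)=\sum_kq_kX^k$ be the product of the characteristic polynomials of the matrices that represent $u$ in them. Each of these series satisfies

$$\sum_kq_k\,s(vu^kv')=0\quad\text{for all }v,v'.$$

By bilinearity, so does every $s_{(I,M,T)}$. Hence $Q(\pi_u(I,M,T))=0$ on $\mathcal O_M$. The trace is then a continuous function with finitely many values on a connected set. ∎

The next lemma is the main step.

**Lemma 4.** *The morphism $\pi(z)$ is irreducible for all $z$ in a dense subset of $\mathcal O$.*

*Proof.* Let $\widetilde{\mathcal O}$ be the set of pairs $(z,\mu)$, where $z\in\mathcal O'$ and $\mu=(\mu_1,\dots,\mu_d)$ is an ordering of the eigenvalues of $\pi_c(z)$. It is a covering of $\mathcal O'$ with $d!$ sheets, and so a complex manifold.

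1. *The covering is connected.* Since $\mathcal O'$ is connected, it suffices to join the points of one fibre. Fix $\mathbf a\in\mathcal D$ and a permutation $\sigma$, and let $\mathbf a^\sigma=(a_{\sigma(1)},\dots,a_{\sigma(d)})$. A path in $\mathcal D$ from $\mathbf a$ to $\mathbf a^\sigma$ gives a path in $\widetilde{\mathcal O}$ from

$$\big(z(\mathbf a),(\phi_c(a_i))_i\big)\quad\text{to}\quad\big(z(\mathbf a^\sigma),(\phi_c(a_{\sigma(i)}))_i\big).$$

A unitary matrix $G$ acts by $(I,M,T)\mapsto((G^{-1})^TI,GMG^{-1},GT)$. This action preserves $\mathcal B_d$ and leaves $s_z$ and $\pi(z)$ unchanged. Some permutation matrix takes $z(\mathbf a^\sigma)$ to $z(\mathbf a)$, and the unitary group is path connected. We can therefore continue the path, with $\mu$ constant, to $\big(z(\mathbf a),(\phi_c(a_{\sigma(i)}))_i\big)$.

2. *Some off-diagonal entry is nonzero.* The spectral projections of $\pi_c$, and the matrices they cut out of $\pi_\gamma$, are holomorphic on $\widetilde{\mathcal O}$:

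$$P_i=\prod_{j\ne i}\frac{\pi_c-\mu_j}{\mu_i-\mu_j},\qquad E^\gamma_{ij}=P_i\pi_\gamma P_j.$$

Suppose that $E^\gamma_{ij}$ vanishes identically for all $\gamma$ and all $i\ne j$. By density we can choose an irreducible $M\in\mathcal B_d$ with $\mathcal O'_M\ne\emptyset$.

For $(I,T)\in\mathcal O'_M$, the morphism $\pi$ is diagonal in an eigenbasis of $\pi_c$. Its diagonal entries are distinct morphisms $\chi_1,\dots,\chi_d:\Gamma^*\to\mathbb C$, and $s_{(I,M,T)}$ lies in their span. By Lemma 3, their sum does not depend on $(I,T)$. By (F2), neither does the set $\{\chi_1,\dots,\chi_d\}$.

Since $\mathcal O'_M$ is open, bilinearity shows that all the series $s_{(I,M,T)}$ lie in one space of dimension $d$. But the series $w\mapsto I^TM_wT$ span a space of dimension $d^2$, by (F3). This contradicts the injectivity in Lemma 1.

3. *All off-diagonal entries are nonzero.* By step 2, there are $\gamma$ and $i\ne j$ such that $E^\gamma_{ij}$ is not identically zero. Permuting the coordinates of $\mu$ maps $\widetilde{\mathcal O}$ onto itself. So, for this $\gamma$, no $E^\gamma_{kl}$ with $k\ne l$ is identically zero. By step 1 and (F5), they are simultaneously nonzero on a dense subset of $\widetilde{\mathcal O}$.

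At such a point, a nonzero invariant subspace contains an eigenline of $\pi_c$, say the $l$-th. It is stable under every $E^\gamma_{kl}$, so it contains all the eigenlines. Thus $\pi(z)$ is irreducible. ∎

**Lemma 5.** *For all $M$ in a dense subset of $\mathcal B_d$, the matrix $h[M]$ is invertible and one of the following two statements holds:*

$$\theta_{uv}[M]=\theta_u[M]\,h[M]^{-1}\,\theta_v[M]\quad\text{for all }u,v,$$

$$\theta_{uv}[M]=\theta_v[M]\,h[M]^{-1}\,\theta_u[M]\quad\text{for all }u,v.$$

*Proof.* By Lemma 4 and (F3), it suffices to treat an irreducible $M$ such that $\pi=\pi(I_0,M,T_0)$ is irreducible for some $(I_0,T_0)\in\mathcal O_M$.

For $(I,T)\in\mathcal O_M$, Lemma 3 and (F3) show that $\pi(I,M,T)$ is conjugate to $\pi$. So there are vectors $\alpha,\beta$ with

$$\operatorname{tr}(\theta_u[M]\,TI^T)=\alpha^T\pi_u\beta=\operatorname{tr}(\pi_u\,\beta\alpha^T)\quad\text{for all }u.$$

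These matrices $TI^T$ span $\mathbb C^{d\times d}$, and so do the $\pi_u$. Hence there is a unique linear map $\Lambda$ such that

$$\operatorname{tr}(\theta_u[M]X)=\operatorname{tr}(\pi_u\Lambda(X))\quad\text{for all }u,X.\tag{3}$$

The matrix $\Lambda(TI^T)$ has rank at most one on the dense set $\mathcal O_M$, and therefore for all $I,T$.

The left side of (3) is the image of the series $w\mapsto\operatorname{tr}(M_wX)$. This series belongs to $\mathcal R_\rho$, and it is nonzero when $X\ne0$ because $M$ is irreducible. By Lemma 1, $\Lambda$ is injective. It thus sends matrices of rank one to matrices of rank one.

By (F4) and (3), there are invertible $A,B$ such that either $\theta_u[M]=B\pi_uA$ for all $u$, or $\theta_u[M]=(B\pi_uA)^T$ for all $u$. As $\pi$ is a morphism, these two cases give the two identities. ∎

### 3.4. The Classification

**Theorem 1.** *For a statistic $\theta$ over an alphabet of at least two letters, the following are equivalent:*

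1. *$\theta$ satisfies* (A$_\rho$) *for some $\rho$;*
2. *$\theta$ satisfies* (B$_\rho$) *for some $\rho$;*
3. *$\theta$ or its mirror is a nondegenerate product statistic.*

*In particular, condition 3 holds for every statistic that preserves the rank of all rational stochastic languages.*

*Proof.* Under condition 3, Proposition 1 shows that $r\mapsto r^\theta$ preserves the rank on some $\mathcal R_\rho$. It is therefore injective there. Conditions 1 and 2 follow.

Assume condition 1 or 2. By Lemma 2, $h$ is invertible. If both identities (1) and (2) fail, there are nonzero analytic series

$$F=\theta_{uv}-\theta_uh^{-1}\theta_v,\qquad G=\theta_{u'v'}-\theta_{v'}h^{-1}\theta_{u'}.$$

By Lemma 5 and continuity, $(FG)[M]=F[M]G[M]=0$ for all small $M$ of every size $d\ge2$. Hence $FG=0$, which is impossible. After passing to the mirror if necessary, $\theta$ is therefore a product statistic, with normal form $\theta_u=\varphi_uh$.

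Suppose that $J\kappa=0$ for some nonzero $\kappa\in\mathbb R^\Sigma$. The linear form

$$\ell(F)=\sum_{x\in\Sigma}\kappa_x\,(Fh^{-1})(x)$$

is nonzero and involves only finitely many coefficients of $F$. So $\ell(F)=\sum_wr(w)F(w)$ for a nonzero finitely supported series $r$, which belongs to $\mathcal R_\rho$. For every $u$, the vector $(\varphi_u(x))_{x\in\Sigma}$ is a linear combination of the rows of $J$. Hence $r^\theta(u)=\ell(\theta_u)=0$, contrary to Lemma 1. ∎

We call a statistic *admissible* if it satisfies these conditions.

**Remark.** The hypothesis must involve targets of unbounded rank, and it cannot tolerate an error of one in the rank. Fix $n$ and two letters $x\ne y$, and let

$$Q=\sum_{\sigma\in\mathfrak S_{2n}}\operatorname{sign}(\sigma)\;xy^{\sigma(1)}\cdots xy^{\sigma(2n)}.$$

This polynomial is nonzero, and it vanishes on all tuples of size at most $n$ (Amitsur and Levitzki, 1950). Put $\theta_\epsilon=1+Q$ and $\theta_u=u$ for $u\ne\epsilon$. Then $p^\theta=p$ whenever $\operatorname{rank}p\le n$. For any other target at most one Hankel entry changes, so the rank changes by at most one. Yet (1) and (2) both fail for $u=v=x$.

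## 4. Statistics That Count Contiguous Occurrences

A statistic is *contiguous* if $\Gamma=\Sigma$ and $\theta_u(w)=0$ whenever $u$ is not a factor of $w$. Equivalently, $\theta_u$ belongs to the two-sided ideal $\mathcal I_u$ of series supported on $\Sigma^*u\Sigma^*$. The statistics defining $p$, $\overline p_\eta$ and $\widehat p_\eta$ are contiguous.

### 4.1. Weighting the Contexts

The next lemma is an analogue, for derivations, of the theorem that normal automorphisms of nonabelian free groups are inner (Lubotzky, 1980).

**Lemma 6.** *Let $k\ge1$. Suppose that each string $u$ is assigned a series $D_u\in\mathcal I_u$ supported on length $|u|+k$, and that $D_{uv}=D_uv+uD_v$ for all $u,v$. Then there is a series $b$ supported on length $k$ such that $D_u=bu-ub$ for all $u$.*

*Proof.* Fix letters $x\ne y$, and call a string *rigid* if it contains $xy^k$. Two distinct occurrences of a rigid string start more than $k$ positions apart.

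Let $u,v$ be rigid, and let $|s|+|t|=k$ with $t\ne\epsilon$. The string $sutv$ does not contain $uv$. Indeed, such an occurrence would start at an offset at most $k$, which must be $|s|$ because $u$ is rigid. There would then be two occurrences of $v$ at distance $|t|$. Therefore

$$0=D_{uv}(sutv)=D_u(sut)+(uD_v)(sutv).$$

If $s\ne\epsilon$, then $sutv$ does not begin with $u$, and so $D_u(sut)=0$. If $s=\epsilon$, we get $D_u(ut)=-D_v(tv)$.

It follows that, for $|t|=k$, the number $b(t)=D_v(tv)$ does not depend on the rigid string $v$, and that $D_u=bu-ub$ for every rigid $u$.

The differences $D'_u=D_u-bu+ub$ satisfy the same product rule and vanish on rigid strings. For any string $w$ and any rigid $u$, the string $wu$ is rigid. Hence $0=D'_{wu}=D'_wu$, and $D'_w=0$. ∎

**Theorem 2.** *A contiguous statistic is admissible if and only if*

$$\theta_u(w)=\lambda_u\sum_{w=sut}f(s)g(t),$$

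*where $f(\epsilon)g(\epsilon)\ne0$ and $\lambda_{x_1\cdots x_n}=\lambda_{x_1}\cdots\lambda_{x_n}$ for nonzero reals $\lambda_x$.*

*Proof.* Such a statistic is a product statistic with $\varphi_x=\lambda_xx$, and it is nondegenerate.

Conversely, let $\theta$ be contiguous and admissible, and put $\varphi_u=\theta_uh^{-1}\in\mathcal I_u$. Then $\varphi_x$ equals $\lambda_xx$ plus longer terms, and nondegeneracy gives $\lambda_x\ne0$. If (2) held, then $\varphi_{xy}=\varphi_y\varphi_x$ would have a nonzero coefficient at $yx$, which is impossible for $x\ne y$. So (1) holds, and $u\mapsto\varphi_u/\lambda_u$ is a morphism.

Consider any morphism $\psi$ such that $\psi_u\in\mathcal I_u$ for all $u$, and such that each $\psi_x-x$ is supported on lengths at least $k+1$, where $k\ge1$. Let $D_u$ be the part of $\psi_u$ of length $|u|+k$. These series satisfy the hypotheses of Lemma 6, so $D_u=b_ku-ub_k$ with $b_k$ supported on length $k$. The morphism

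$$u\mapsto(1+b_k)^{-1}\psi_u(1+b_k)$$

then has the same two properties with $k+1$ in place of $k$.

Start from $\psi_u=\varphi_u/\lambda_u$ and $k=1$, and iterate. The product $f=(1+b_1)(1+b_2)\cdots$ converges coefficientwise, and $f^{-1}\varphi_uf=\lambda_uu$. Thus $\theta_u=\lambda_ufug$ with $g=f^{-1}h$. ∎

### 4.2. Weights That Depend on Position

A statistic is *positional* if, for some function $\omega$,

$$\theta_u(w)=\sum_{w=sut}\omega(|s|,|u|,|t|).$$

**Corollary 1.** *Every admissible positional statistic has the form*

$$\theta_u(w)=\lambda^{|u|}\sum_{w=sut}\alpha_{|s|}\beta_{|t|},\qquad\lambda\alpha_0\beta_0\ne0.$$

*Moreover:*

1. *It preserves the rank of every rational stochastic language if and only if $A(\zeta)=\sum_i\alpha_i\zeta^i$ and $B(\zeta)=\sum_j\beta_j\zeta^j$ have no zero in the open unit disc.*
2. *If $\omega(i,m,j)$ depends only on $m$ and $i+j$, then $p^\theta(u)=C\lambda^{|u|}\,\widehat p_\eta(u)$ for constants $C\ne0$ and $\eta\in[-1,1]$.*
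3. *If $\omega(i,m,j)=\omega(j,m,i)$ and $\sum_{i+j=n}\omega(i,m,j)=1$ for all values of the indices, then $\theta$ is the* arcsine statistic*, given by*

$$\lambda=1,\qquad\alpha_i=\beta_i=\binom{2i}{i}4^{-i}.$$

*Proof.* Apply Theorem 2. Since $\lambda_xf(\epsilon)g(\epsilon)=\omega(0,1,0)$, all the $\lambda_x$ have a common value $\lambda$. For $x\ne y$ and $m>|s|+|t|$, the string $u=xy^{m-1}$ occurs exactly once in $sut$. Hence

$$\omega(|s|,m,|t|)=\lambda^mf(s)g(t)\qquad(m>|s|+|t|).\tag{4}$$

Taking $t=\epsilon$, and then $s=\epsilon$, shows that $f(s)$ and $g(t)$ depend only on lengths. This gives the stated form. Both sequences grow at most polynomially, since $\theta_x(y^ixy^j)=\lambda\alpha_i\beta_j$.

1. Let $\langle I,M,T\rangle$ be a minimal representation of $p$, and let $M_\Sigma=\sum_xM_x$. By (F1), the entries of $M_\Sigma^n$ are fixed linear combinations of the numbers $p(u_i\Sigma^nv_j)$, which tend to zero. So the spectrum of $M_\Sigma$ lies in the open unit disc, and

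$$p^\theta(u)=\lambda^{|u|}I^TA(M_\Sigma)M_uB(M_\Sigma)T.$$

If $A$ and $B$ have no zero in the disc, then $A(M_\Sigma)$ and $B(M_\Sigma)$ are invertible in the span of the $M_w$. This representation is then minimal.

If instead $A(\zeta)B(\zeta)=0$ with $|\zeta|<1$, the series $w\mapsto(\zeta/|\Sigma|)^{|w|}$ has image zero. By Lemma 1, (A$_\rho$) fails for $\rho=1/|\Sigma|$.

2. By (4), $\alpha_i\beta_j$ depends only on $i+j$. Hence $\alpha_i=\alpha_0\eta^i$ and $\beta_j=\beta_0\eta^j$, where $\eta=\beta_1/\beta_0$. Polynomial growth gives $|\eta|\le1$.

3. By (4), $\lambda^m\sum_{i+j=n}\alpha_i\beta_j=1$ whenever $m>n$. So $\lambda=1$ and $A(\zeta)B(\zeta)=(1-\zeta)^{-1}$. Rescale so that $\alpha_0=\beta_0=1$. Symmetry then gives $A=B=(1-\zeta)^{-1/2}$. ∎

Part 2 shows that the smoothing of factor counts chosen by Denis et al. was forced: up to rescaling, no other reweighting by the lengths of $w$ and $u$ preserves the rank. Prefix counts are more flexible, since part 1 allows $A=1$ and any zero-free $B$ with polynomially bounded coefficients.

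Part 3 shows that the relative frequency of $u$ among the $|w|-|u|+1$ windows of $w$ does not preserve the rank. The window must be drawn from the discrete arcsine law instead of the uniform law. By part 1, the resulting statistic preserves the rank of every rational stochastic language. It also has a dimension-free error bound without any damping of long strings.

**Proposition 2.** *Let $S_p^{(3)}=\sum_wp(w)\binom{|w|+2}{2}$. For the arcsine statistic and all $U,V\subseteq\Sigma^*$,*

$$\mathbb E\|H_S-H\|_2^2\le S_p^{(3)}/N.$$

*Proof.* For $m\le|w|$, the map $u\mapsto\theta_u(w)$ is a probability distribution on $\Sigma^m$, and it vanishes on longer strings. A string of length $m$ indexes at most $m+1$ entries of $H_w$. The Frobenius norm therefore satisfies

$$\|H_w\|_F^2\le\sum_{m\le|w|}(m+1)=\binom{|w|+2}{2}.$$

By independence, $\mathbb E\|H_S-H\|_F^2\le\frac1N\sum_wp(w)\|H_w\|_F^2$. ∎

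The quantity $S_p^{(3)}$ is the variance parameter that Denis et al. obtain for unsmoothed prefixes.

## 5. Comparison on Product Distributions

For a target of rank $d$, perturbation bounds on the learned singular subspace involve the ratio $\|H_S-H\|_2/\sigma_d(H)$, where $\sigma_d$ is the $d$-th singular value. Theorem 2 lets us bound this ratio from below for all admissible contiguous statistics at once.

We compare them with the *erasure statistic*. It has $\Gamma=\Sigma\cup\{\diamond\}$ and, for some $0<\eta<1$,

$$f=g=1,\qquad\varphi_x=\eta x,\qquad\varphi_\diamond=(1-\eta)\Sigma.$$

Thus $\theta_u(w)$ is the probability of obtaining $u$ when each letter of $w$ is independently replaced by $\diamond$ with probability $1-\eta$. This statistic never raises the rank, by Proposition 1. It never lowers it, because $p^\theta(u)=\eta^{|u|}p(u)$ for $u\in\Sigma^*$.

The Hankel matrix of a series supported on length $L$ is, up to permutation and zero rows and columns, a direct sum of $L+1$ blocks. Each block contains every coefficient exactly once. For a product distribution each block has rank one, so the series has rank $L+1$.

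**Theorem 3.** *Let $L\ge1$ and $d=L+1$.*

1. *Let $p$ be uniform on $\Sigma^L$. For every admissible contiguous statistic and all finite $U,V$,*
$$\mathbb E\|H_S-H\|_2^2\ \ge\ \frac{|\Sigma|^L-1}{N}\,\sigma_d(H)^2.$$
2. *Let $p$ be any product distribution on $\Sigma^L$. For the erasure statistic with $\eta=1/(1+\sqrt L)$ and $U=V=\Gamma^{\le L}$,*
$$\mathbb E\|H_S-H\|_2^2\ \le\ \frac{e-1}{N}\,\sigma_d(H)^2.$$

*Proof.* 1. By Theorem 2, $H[u,v]=\lambda_u\lambda_v\kappa_{|u|+|v|}$, where

$$\kappa_m=|\Sigma|^{-L}\sum_{|s|+|t|=L-m}f(s)g(t),$$

and $\kappa_m=0$ for $m>L$. Columns indexed by strings of equal length are proportional. Setting the columns of length $L$ to zero therefore leaves a matrix of rank at most $L$. These columns are supported on the row $\epsilon$. So either $\sigma_d(H)=0$, or $\epsilon\in U$ and

$$\sigma_d(H)^2\le\sum_{v\in V\cap\Sigma^L}H[\epsilon,v]^2.$$

For $v,w\in\Sigma^L$, we have $\theta_v(w)=\theta_v(v)\mathbf 1_{w=v}$. The variance of $H_S[\epsilon,v]$ is thus $(|\Sigma|^L-1)H[\epsilon,v]^2/N$. The claim follows because the spectral norm is at least the Euclidean norm of any row.

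2. The series $p^\theta$ is a product distribution on $\Gamma^L$. With $p_S$ the empirical distribution, the block decomposition gives

$$\sigma_d(H)=\|p^\theta\|_2\ge p^\theta(\diamond^L)=(1-\eta)^L,\qquad\|H_S-H\|_2\le\|(p_S)^\theta-p^\theta\|_2.$$

For every $w\in\Sigma^L$,

$$\sum_u\theta_u(w)^2=\big((1-\eta)^2+\eta^2\big)^L=(1-\eta)^{2L}(1+1/L)^L\le e\,\|p^\theta\|_2^2.$$

Subtracting the squared norm of the mean and using independence gives $\mathbb E\|(p_S)^\theta-p^\theta\|_2^2\le(e-1)\|p^\theta\|_2^2/N$. ∎

On the uniform target, no choice of smoothing parameter, context weights or basis brings the mean squared ratio of a contiguous admissible statistic below 1 with fewer than $|\Sigma|^L$ strings. For erasures the ratio is bounded independently of $L$ and $|\Sigma|$, and the letter matrices of $p$ are recovered from those of $p^\theta$ by multiplying by $1+\sqrt L$. The theorem concerns this ratio only, and is not a lower bound for arbitrary learning algorithms.

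## 6. Conclusion

A statistic that keeps the rank of the target can weight the two ends of a string, substitute a series for each letter of the pattern, and reverse the pattern. Theorem 1 shows that it can do nothing else. Among contiguous counts, this makes exponential smoothing the only reweighting of factors by length, and the arcsine law the only symmetric average over positions.

Choosing a statistic for spectral learning thus amounts to choosing $f$, $g$ and the $\varphi_\gamma$. Theorem 3 shows that this choice can matter exponentially more than that of the basis or the smoothing parameter. How to make it from data remains open, as does the corresponding classification for tree series.
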